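# A Short Proof of the Range-Aware Information Characterization for Test-Time Committees

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *Information-Tight Value-Loss Guarantees for Test-Time Committees in Cooperative MARL* [ITG] concerns three certificates $C_0\ge C_1\ge C_2$ for the value loss $L$ of a committee controller. It asserts (a) validity, (b) optimality of the capped certificates $R_{\max}\wedge C_k$ over a constructive witness class, and (c) sharpness of their local weights. We give a short proof from two observations. First, $L$ is the expected sum of the executed actions' value gaps, and $C_2$ is the expected sum of their positive parts. Second, in a finite-tail witness, a change of rewards that level $k$ cannot detect raises $C_2$ to $C_k$. Parts (a) and (c) follow in full. Part (b) follows at all three levels for both witness families named in the theorem, and at level 2 for all their compositions. We show that (b) is false for general compositions at levels 0 and 1, and for general games at level 2, so no proof can establish those broader readings.

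## 1 Introduction

An agreement-gated controller builds a joint action one agent at a time. At each decision it plays either an action endorsed by a committee or, if endorsement fails, a fallback. Theorem 2 of [ITG] describes how well the resulting loss against a reference policy can be bounded from three levels of information.

**Problem.** The three certificates charge each failure a different weight:

$$
C_k=\sum_u\bar\mu(u)\,g(u)\,\omega_k(u),\qquad \omega_0=(H-t)\Delta_r,\quad \omega_1=W,\quad \omega_2=W_{\rm fb}. \tag{1}
$$

Here $\bar\mu(u)$ is the probability of reaching the decision $u$, and $g(u)$ is the probability of failing there. The weights are the remaining reward range, the worst action's value gap, and the fallback's mean clipped gap. We want a direct explanation of why these charges suffice and when they are necessary.

**Why the proof is short.** The lower bounds come from equality cases of the upper bound. The inequality $L\le C_2$ only replaces gaps by their positive parts, so it is an equality when no gap is negative. Levels 0 and 1 reduce to this case by editing rewards. The edit leaves the dynamics and the controller alone, so $\mu$ and $g$ are preserved automatically and never have to be reconstructed.

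**What is proved.** We prove (a) and (c) as stated. Part (b) of [ITG] does not specify the profiles at which equality is asserted, and its class is closed under a "disjoint composition" that is not formally defined. We prove (b) for finite-tail instances and cliff chains, which are the theorem's cap-inactive and cap-active witnesses, and at level 2 for the whole class. Read as a claim about every member of the class, (b) fails under both natural meanings of composition.

**Contributions.** First, we derive the characterization (Theorem 2) from one telescoping sum (Theorem 1) and one reward edit (Lemma 1), with no outside result and no richness assumption. The entire proof is in Sections 5 and 6. Second, we give counterexamples to the unrestricted readings of (b) (Propositions 1 and 2), and a weaker optimality statement that needs no gadget structure (Proposition 3).

## 2 Related Work

**The original proof.** The setting, both gadgets, and the idea of testing a local certificate on a game with a single failing unit are due to [ITG]. We know of no other proof of the characterization. Table 1 compares the two arguments.

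| Task | In [ITG] | Here |
|---|---|---|
| Validity | performance-difference lemma, then a second telescoping over agents | one telescoping sum |
| Cap-inactive optimality | reward schedule (Lemma 4), assembly from a profile (Proposition 5) | reward edit in the given game |
| Cap-active optimality | cliff chain (Lemma 5) | the same chain |
| Local sharpness | local cap bound (Lemma 3), single-unit gadget | the reward edit, applied to one gadget |
| Larger model classes | Assumption 1 | no assumption |

Table 1: Ingredients of the two proofs. The middle column uses the numbering of [ITG].

**Performance-difference identities.** Theorem 1 is a form of the lemma of Kakade & Langford (2002). Treating each agent's move as a separate step is the unfolding of Bertsekas & Tsitsiklis (1996, §6.1.4) and Bertsekas (2019). Kuba et al. (2022) give the corresponding advantage decomposition, and Zhao et al. (2023, Lemma 4.1) give a multi-agent performance-difference lemma. We claim no novelty for the identity.

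**Imitation learning and compounding error.** Ross et al. (2011, Theorem 2.2) bound loss by the expected number of on-policy disagreements times a worst value gap. This is the single-agent precursor of $C_1$. Cliff examples are standard in that literature (Swamy et al., 2021). Our counterexamples exploit the fact that an additive bound can charge the same lost reward twice. Lobel & Parr (2024) remove a related overcount from the simulation lemma.

## 3 Problem Setup

We use the model of [ITG]. Dividing all rewards by $\Delta_r$ lets us take $\Delta_r=1$, so that $R_{\max}=H$.

**Definition 1** (Game, units and gaps). A game has $n$ agents, times $t=0,\dots,H-1$, finite state and action sets, an initial law, Markov transitions, and shared rewards $r_t(s,a)\in[0,1]$. The expected total reward of a policy $\pi$ is $J(\pi)$. The reference policy $\pi^{\rm ref}$ is deterministic and Markov.

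A *unit* $u=(t,s,i,a_{<i})$ records the time, the state, the agent to move, and the earlier agents' actions. Let $Q(u,a)\in[0,H-t]$ be the expected reward from time $t$ onward if agent $i$ plays $a$ and every later decision follows the reference. Put

$$
V(u)=Q(u,a^{\rm ref}),\qquad \Delta(u,a)=V(u)-Q(u,a),\qquad \Delta_+=\max\{\Delta,0\},\qquad W(u)=\max_a\Delta_+(u,a).
$$

We call $\Delta(u,a)$ the *gap* of $a$ at $u$.

**Definition 2** (Clean instance). At a unit $u$ the controller fails with probability $g(u)$, and then plays a possibly random fallback $a^{\rm fb}$. Otherwise it plays an endorsed action. The controller is *clean* if endorsed actions have $\Delta_+=0$. An *instance* consists of a game, a reference and a clean controller. Its loss is $L=J(\pi^{\rm ref})-J(\pi^{\rm ctrl})$.

Let $\bar\mu(u)$ be the probability that the controller visits $u$, and let $\mu=\bar\mu/(nH)$. Set

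$$
W_{\rm fb}(u)=\mathbb E[\Delta_+(u,a^{\rm fb})\mid u,\text{ failure}],
$$

with $W_{\rm fb}(u)=0$ if $g(u)=0$. The terms $C_k$ are given by (1).

**Definition 3** (Profiles and optimal certificates). The $\mathcal I_0$-, $\mathcal I_1$- and $\mathcal I_2$-profiles of an instance are $(\mu,g)$, $(\mu,g,W)$ and $(\mu,g,W,W_{\rm fb})$. For a class $\mathfrak M$ of instances, the optimal certificate at $M$ is

$$
\mathcal C^{\rm opt}_{\mathfrak M}(\mathcal I_k)=\sup\{L(M'):M'\in\mathfrak M\text{ has the same }n,\ H\text{ and }\mathcal I_k\text{-profile as }M\}.
$$

**Definition 4** (Coordinate-local certificates). Fix $n$ and $H$. Let $x_k(u)$ be the first $k+3$ entries of $(u,\bar\mu(u),g(u),W(u),W_{\rm fb}(u))$. A level-$k$ *local rule* is a function $f$ of these data. It is *valid* if

$$
L\le\sum_u\bar\mu(u)g(u)f(x_k(u))
$$

on every instance. At a given profile, $\mathcal C^{\rm opt}_{\rm coord,pre}(\mathcal I_k)$ is the infimum of the right side over valid rules. Of an *admissible* profile we require only that $\bar\mu,g\in[0,1]$ and $0\le W_{\rm fb}\le W\le H-t$.

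The next definition spells out the witnesses of [ITG].

**Definition 5** (Witness class).

*Tail instances.* The state follows a Markov chain until it reaches one of several marked pairs $(t,s)$, called *gadgets*, if it ever does. There, one designated agent's action $a$ selects its own deterministic tail. The tail occupies steps $t,\dots,H-1$, meets no other tail or gadget, and pays a total $y(a)$. This total is largest at the reference action. No other action affects rewards or transitions. The controller follows the reference, except that the designated agent may fail at the gadget and play a non-reference action. Thus $Q(u,a)=y(a)$ at that agent's decision, and $g=W=0$ elsewhere. Any total in $[0,H-t]$ is feasible, by paying it in equal instalments.

*Cliff chains.* Each agent may work, idle or jump. If anyone jumps, the current step and all later steps pay 0. Until then, a step pays 1 if agent $n$ works and 0 otherwise. The reference always works. The controller always fails and idles. The case $n=1$ is the chain of [ITG].

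*Composition.* Instances may be composed *side by side*, with the initial state selecting one of them at random. They may also be composed *in series*, with the second starting afresh when the first ends. Action sets are padded with duplicates if necessary. The class $\mathfrak M_{\rm tail}$ is generated from tail instances and cliff chains by these operations.

All gaps are nonnegative in both basic families. Composition changes no gap, since it at most adds a constant to all the $Q$-values of a component. Hence **all gaps are nonnegative throughout $\mathfrak M_{\rm tail}$**.

## 4 Failure of Unrestricted Profile-Relative Optimality

This section explains the scope of part (b). It is not used in the proof of Theorem 2.

**Proposition 1** (Composition breaks optimality at levels 0 and 1). *Under either form of composition, some $M\in\mathfrak M_{\rm tail}$ satisfies*

$$
\mathcal C^{\rm opt}_{\mathfrak M}(\mathcal I_k)\le (R_{\max}\wedge C_k)-\tfrac12,\qquad k=0,1,
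$$

*for every class $\mathfrak M$ containing $M$. For $k=0$, two tail instances in series already suffice.*

*Proof.* Consider any single-agent instance whose first decision fails with probability $1/2$. This property is determined by $(\mu,g)$. Let $U_0,A_0,r_0$ be the first unit, action and reward. On endorsement,

$$
V(U_0)\le Q(U_0,A_0)\le r_0+H-1.
$$

On failure, $V(U_0)\le r_0+H$. Since $J(\pi^{\rm ref})=\mathbb E V(U_0)$ and $J(\pi^{\rm ctrl})\ge\mathbb E r_0$, we obtain $L\le H-\tfrac12$.

It remains to exhibit such instances with $C_k\ge H$. Every gadget below has two actions, with totals 1 and 0.

- *Side by side, $H=2$.* A fair coin selects either the cliff chain or a tail instance that surely reaches a gadget at $t=1$ and fails there. Then $C_0=C_1=\tfrac12(2+1)+\tfrac12=2$.
- *In series, $H=3$.* A one-step gadget with $g=1/2$ precedes a two-step cliff chain. Then $C_0\ge C_1=\tfrac12+2+1>3$.
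- *Two tails in series, $H=2$.* A one-step gadget with $g=1/2$ precedes one with $g=1$. Then $C_0=\tfrac12\cdot2+1=2$. $\square$

**Proposition 2** (Level 2 fails outside the witness class). *There is an instance with $C_2=R_{\max}=1$ such that every instance with the same $(\mu,g)$ has $L\le7/8$.*

*Proof.* A one-step parity game with three agents has this property. The calculation is in Appendix A.1. $\square$

In particular, $C_k\le R_{\max}$ does not imply that a profile can be realized with loss $C_k$, contrary to Proposition 5 of [ITG].

## 5 The Loss as a Sum of Gaps

**Theorem 1** (Loss identity). *Let $U_j$ and $A_j$, for $0\le j<nH$, be the controller's successive units and actions. Then*

$$
L=\mathbb E\sum_j\Delta(U_j,A_j),\qquad C_2=\mathbb E\sum_j\Delta_+(U_j,A_j).
$$

*Consequently $L\le C_2$, with equality when all gaps are nonnegative.*

*Proof.* Let $Y_j$ be the step's reward if decision $j$ completes a joint action, and 0 otherwise. Set $V(U_{nH})=0$. By the definition of $Q$,

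$$
Q(U_j,A_j)=\mathbb E[Y_j+V(U_{j+1})\mid U_j,A_j].
$$

Therefore

$$
\mathbb E\sum_j\Delta(U_j,A_j)=\mathbb E\sum_j\big(V(U_j)-V(U_{j+1})-Y_j\big)=\mathbb E V(U_0)-J(\pi^{\rm ctrl})=L.
$$

Endorsed actions have $\Delta_+=0$, so the conditional mean of $\Delta_+$ at $u$ is $g(u)W_{\rm fb}(u)$. Summing against $\bar\mu$ gives the second identity. $\square$

## 6 The Information Characterization

The following edit reduces every information level to the equality case of Theorem 1.

**Lemma 1** (Undetectable reward edit). *For every tail instance $M$ and every $k\in\{0,1,2\}$, some tail instance $M'$ has the same $\mathcal I_k$-profile as $M$ and satisfies $L(M')=C_k(M)$.*

*Proof.* Tail instances have $L=C_2$ by Theorem 1, so for $k=2$ take $M'=M$.

For $k\le1$, reset the totals at each gadget decision $u$ to

$$
y(a^{\rm ref})=\omega_k(u),\qquad y(a)=0\quad(a\ne a^{\rm ref}).
$$

Only rewards have changed, so $\mu$ and $g$ are preserved. The new worst gap at $u$ is $\omega_k(u)$, which for $k=1$ is the old $W(u)$. Elsewhere $W$ remains 0. Thus the $\mathcal I_k$-profile is preserved. Every fallback now has gap $\omega_k(u)$, so $L(M')=C_2(M')=C_k(M)$. $\square$

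**Theorem 2** (Range-aware information characterization).

(a) **Validity.** *Every instance satisfies*

$$
L\le R_{\max}\wedge C_2\le R_{\max}\wedge C_1\le R_{\max}\wedge C_0.
$$

(b) **Constructive optimality.** *Let $\mathfrak M\supseteq\mathfrak M_{\rm tail}$ be any class of instances. Then*

$$
\mathcal C^{\rm opt}_{\mathfrak M}(\mathcal I_k)=R_{\max}\wedge C_k,
$$

*and the supremum is attained, in each of these cases:*

1. *at every tail instance, for $k=0,1,2$; here $C_k\le R_{\max}$;*
2. *at every cliff chain, for $k=0,1,2$; here $C_0=C_1>R_{\max}$ if $H\ge2$;*
3. *at every member of $\mathfrak M_{\rm tail}$, for $k=2$; here $C_2\le R_{\max}$.*

(c) **Local sharpness.** *At every admissible profile and for $k=0,1,2$,*

$$
\mathcal C^{\rm opt}_{\rm coord,pre}(\mathcal I_k)=C_k.
$$

*Moreover, every valid local rule satisfies $f(x_k(u))\ge\omega_k(u)$ whenever $\bar\mu(u)g(u)>0$.*

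*Proof.* (a) Theorem 1 gives $L\le C_2$. Bounded rewards give $L\le H$ and $W_{\rm fb}\le W\le H-t$.

(b) By (a), every instance with the given profile has loss at most $H\wedge C_k$. It therefore suffices to find one in $\mathfrak M$ whose loss is either $C_k$ or $H$.

In case 1, Lemma 1 supplies an instance with loss $C_k$. In case 3, the instance itself has loss $C_2$, by Theorem 1. In both cases, (a) then shows that $C_k\le H$. In case 2, the chain itself has loss $H$. Each of its visited units has $g=1$ and $W=H-t$, so $C_0=C_1=nH(H+1)/2$.

(c) Fix $u=(t,s,i,a_{<i})$ with $\bar\mu(u)g(u)>0$. Take a tail instance whose Markov chain stays at $s$ with probability $\bar\mu(u)$, and otherwise stays at another state. Its only gadget is at $(t,s)$. There the reference plays $a_{<i}$ for the earlier agents, and agent $i$ fails with probability $g(u)$. Give the reference action, the fallback and a third action the respective totals

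$$
W(u),\qquad W(u)-W_{\rm fb}(u),\qquad 0.
$$

This reproduces all the local data at $u$, and no other visited unit can fail.

Apply Lemma 1. The resulting instance has loss $\bar\mu(u)g(u)\omega_k(u)$, while the rule $f$ reports $\bar\mu(u)g(u)f(x_k(u))$. Validity forces $f(x_k(u))\ge\omega_k(u)$. Summing over the units of the original profile shows that every valid rule reports at least $C_k$. The rule $f=\omega_k$ reports exactly $C_k$ and is valid by (a). $\square$

*Remark 1* (Other readings of the witness class). Each witness in (b) is the given instance, possibly with different tail totals. The proof therefore also works for narrower formalizations of the gadgets, provided their gaps can be prescribed freely. Case 3 works for any notion of composition that keeps gaps nonnegative. It extends to level $k$ whenever the composition realizes $W_{\rm fb}=\omega_k$ at its failing units, since then $C_k=C_2=L$. For example, level 1 holds for every composition of two-action tail gadgets.

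For instances without gadget structure, optimality survives if the certifier retains only the number $C_k$.

**Proposition 3** (Optimality given the certificate value). *Fix $n$ and $H$. Let $c$ be the value of $C_k$ on some instance, with $c\le R_{\max}$ if $k=2$. The largest loss among instances with $C_k=c$ is $R_{\max}\wedge c$, and it is attained in $\mathfrak M_{\rm tail}$.*

The proof is an interpolation, given in Appendix A.2.

## 7 Discussion and Limitations

Validity and local sharpness need no structure beyond bounded rewards and a clean controller. Profile-relative optimality does need structure, because a full profile reveals when failures occur, and this can rule out losses that the capped sum allows.

Accordingly, the extension of (b) to larger classes has a precise meaning. One may enlarge the class over which the supremum is taken, but one may not freely enlarge the set of profiles at which equality is claimed. We do not determine the optimal certificate at an arbitrary full profile. The finite-sample results of [ITG] are outside the scope of this paper.

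## References

[ITG] *Information-Tight Value-Loss Guarantees for Test-Time Committees in Cooperative MARL.* Manuscript, authors not listed.

D. P. Bertsekas. Multiagent rollout algorithms and reinforcement learning. arXiv:1910.00120, 2019.

D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming.* Athena Scientific, 1996.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

J. G. Kuba, R. Chen, M. Wen, Y. Wen, F. Sun, J. Wang and Y. Yang. Trust region policy optimisation in multi-agent reinforcement learning. *ICLR*, 2022.

S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.

S. Ross, G. J. Gordon and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011. arXiv:1011.0686.

G. Swamy, S. Choudhury, J. A. Bagnell and Z. S. Wu. Of moments and matching: A game-theoretic framework for closing the imitation gap. arXiv:2103.03236, 2021.

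Y. Zhao, Z. Yang, Z. Wang and J. D. Lee. Local optimization achieves global optimality in multi-agent reinforcement learning. arXiv:2305.04819, 2023.

## A Proofs of the Supplementary Results

### A.1 The parity game

*Proof of Proposition 2.* Take one state, $H=1$, and three agents with actions $\{0,1\}$. The reward is 1 if the number of ones is even, and 0 otherwise. The reference plays 0. Independently, each agent fails with probability $1/2$ and plays 1, and otherwise plays 0.

We have $W_{\rm fb}=1$ at even prefixes and $W_{\rm fb}=0$ at odd prefixes. The three agents see an even prefix with probabilities $1,\tfrac12,\tfrac12$. Hence $C_2=\tfrac12(1+\tfrac12+\tfrac12)=1$.

Now take any instance with the same $(\mu,g)$. Its unique initial unit has value $J(\pi^{\rm ref})$. At a visited unit of agent 1 or 2, endorsement has positive probability, so it leads to another visited unit. By cleanness, it does not decrease $V$. Following endorsements twice therefore reaches a visited unit of agent 3 with $V\ge J(\pi^{\rm ref})$.

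Every visited unit of agent 3 has mass $1/4$. At this one, endorsement occurs with probability $1/2$ and earns at least $J(\pi^{\rm ref})$. Thus $J(\pi^{\rm ctrl})\ge J(\pi^{\rm ref})/8$, and $L\le7/8$. $\square$

With $g\equiv1$, the same game has $C_2=2>R_{\max}$. So $C_2$ can activate the cap outside $\mathfrak M_{\rm tail}$, a question left open in Remark 4 of [ITG].

### A.2 Optimality given the certificate value

*Proof of Proposition 3.* The upper bound is Theorem 2(a).

If $c\le H$, use one gadget, reached surely at time 0, with totals $H$ and $0$ and failure probability $c/H$. It has $C_0=C_1=C_2=L=c$.

If $c>H$, then $k\le1$. The units at each time have total mass $n$, so $c\le nH(H+1)/2$. The preceding gadget with $g=1$ has $(C_k,L)=(H,H)$. The cliff chain has $(C_k,L)=(nH(H+1)/2,\,H)$. Both quantities are affine under side-by-side composition, so a suitable mixture of the two has $(C_k,L)=(c,H)$. $\square$
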